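# Nesterov's Rate without Convexity: Accelerated DCA with a Growing Window on Smooth Tame Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated DC algorithm (ADCA) of Phan, Le and Le Thi combines DCA with Nesterov's extrapolation and a nonmonotone acceptance test. Its known rate for a Łojasiewicz exponent $\theta>1/2$ is $k^{-1/(2\theta-1)}$. This is the rate of DCA itself, and it can be arbitrarily close to $1/k$. We prove that extrapolation accelerates DCA without any convexity of the objective $F$. We let the window of the test grow linearly and cap the extrapolation coefficient after long steps. Suppose that the DC components are strongly convex with locally Lipschitz Hessians, that $F$ is tame (for example analytic, semialgebraic or log-exp), and that the iterates are bounded. Then $F(x^k)\le F^*+o(k^{-2})$, where $F^*$ is the limiting critical value. If $F$ is subanalytic, the whole sequence converges. Near a strict local minimizer, the plain coefficient $k/(k+\alpha)$ with $\alpha$ large gives the rate $k^{-2/(2\theta-1)}$, with neither test nor cap. This covers Nesterov's gradient method. The main tool is a strengthening of the Kurdyka–Łojasiewicz inequality, derived from a finiteness principle for Lipschitz selections.

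## 1 Introduction

We consider the DC (Difference of Convex functions) program

$$\min_{x\in\mathbb R^n}\{F(x):=G(x)-H(x)\},\tag{1}$$

with $G$ and $H$ convex. Each iteration of DCA linearizes $H$ and minimizes the resulting convex function. ADCA [Phan *et al.*, 2018] linearizes $H$ at an extrapolated point,$$z^k=x^k+\beta_k(x^k-x^{k-1}),$$

provided that $F(z^k)$ does not exceed the largest of the last $q+1$ objective values.

The authors of ADCA took $\beta_k$ from FISTA because of its $O(k^{-2})$ rate on convex problems [Nesterov, 1983; Beck and Teboulle, 2009]. They also suggested that a large window $q$ favors acceleration. Their rate theorem, however, is for $q=0$ and gives $O(k^{-1/(2\theta-1)})$ for a Łojasiewicz exponent $\theta\in(1/2,1)$. This is the order obtained without extrapolation [Attouch and Bolte, 2009; Le Thi *et al.*, 2018]. We ask whether Nesterov's rate survives on the nonconvex classes that they consider, namely semialgebraic, subanalytic and log-exp functions.

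For convex objectives, the choice $1-\beta_k\sim\alpha/k$ with $\alpha>3$ gives convergence of the iterates [Chambolle and Dossal, 2015] and the rate $o(k^{-2})$ [Attouch and Peypouquet, 2016]. With additional growth and flatness conditions and $\alpha$ large, the rate is $k^{-2/(2\theta-1)}$ [Aujol *et al.*, 2019; Apidopoulos *et al.*, 2021]. These are the closest results to ours.

Less is known without convexity. The Łojasiewicz analyses of safeguarded momentum [Li and Lin, 2015; Li *et al.*, 2017] give unaccelerated rates. For the continuous dynamics with an analytic potential, the convergence theorem of [Haraux and Jendoubi, 2013] needs a damping that decays more slowly than Nesterov's. Acceleration is known when the negative gradient aims at a minimizer [Hinder *et al.*, 2020; Hermant, 2026], but this fails arbitrarily near the minimizer of $(y-x^2)^2+x^6$. The Polyak–Łojasiewicz inequality alone permits no acceleration in the dimension-free worst case [Yue *et al.*, 2023].

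Two other lines of work address different questions. Restarted momentum improves the worst-case cost of finding a small gradient [Marumo and Takeda, 2023]. Polyak steps converge nearly linearly on the narrower class of functions with fourth-order growth [Davis *et al.*, 2024].

**Contributions.** First, we prove a geometric inequality (Theorem 1). A convex function satisfies $\langle\nabla F(x),V(x)\rangle\ge F(x)-F^*$ for the Lipschitz field $V(x)=x-x^*$. We show that every tame $C^1$ function satisfies an approximate form of this inequality, with a Lipschitz constant that depends only on the dimension.

Second, we study ADCA with a variable window and a cap on $\beta_k$. We assume strongly convex components with locally Lipschitz Hessians, a tame objective and bounded iterates. With the FISTA coefficients, a window of order $k^a$, $0\le a\le1$, gives $F(x^k)\le F^*+o(k^{-1-a})$ (Theorem 2). A linearly growing window therefore gives Nesterov's rate. For subanalytic objectives it also gives convergence of the whole sequence (Theorem 3).

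Third, for the same components and objectives, we treat plain extrapolation near a strict local minimizer with exponent $\theta>1/2$. For $\alpha$ large it doubles the exponent of the DCA rate (Theorem 4), and in general no coefficients in $[0,1]$ do better. To our knowledge, such rates for Nesterov's extrapolation were known only under convexity or a related aiming condition.

Section 2 presents the algorithm and proves these results. Section 3 applies them to Nesterov's gradient method and, under strict complementarity, to sparse logistic regression. Section 4 concludes.

## 2 Accelerated DCA with a Growing Window

We call $F$ *tame* if its restriction to each closed ball is definable in an o-minimal expansion of the real field. Analytic, semialgebraic, continuous subanalytic and log-exp functions are tame. We use four standard facts [van den Dries and Miller, 1996].

- Objects described by first-order formulas in definable data are definable, and a definable family of nonempty sets has a definable selection.
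- A definable function on $(0,1)$ is $C^1$ and monotone near $0$.
- A definable $C^1$ function has finitely many critical values.
- In the subanalytic case, a bounded definable function on $(0,1)$ has a convergent Puiseux expansion at $0$.

A number $\theta<1$ is a *Łojasiewicz exponent* at $x^*$ if $|F(x)-F(x^*)|^\theta\le C\|\nabla F(x)\|$ near $x^*$.

Let $G$ be strongly convex with modulus $\mu_G$, and let $H$ be $C^1$. The DCA map is

$$T(x)=\operatorname*{argmin}_u\{G(u)-\langle\nabla H(x),u\rangle\}.$$

It is continuous, its fixed points are the critical points of (1), and

$$F(T(x))\le F(x)-\tfrac{\mu_G}2\|T(x)-x\|^2.\tag{2}$$

**Algorithm 1** (ADCA with a variable window and a cap)

*Initialization.* Choose $x^0$, coefficients $\beta_k\in[0,1]$ and windows $q_k\in\mathbb N$. Put $x^{-1}=x^0$ and $M_k=\log^2(k+3)$.

For $k=0,1,\dots$:

1. Set $d^k=x^k-x^{k-1}$ and $\hat\beta_k=\min\{\beta_k,\max\{0,\,1-M_k\|d^k\|\}\}$.
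2. Set $z^k=x^k+\hat\beta_kd^k$.
3. If $F(z^k)\le\max\{F(x^j):\max(0,k-q_k)\le j\le k\}$, set $v^k=z^k$. Otherwise set $v^k=x^k$ and call $k$ a *rejection*.
4. Set $x^{k+1}=T(v^k)$.

We work under the following assumptions.

- **(A1)** $G,H:\mathbb R^n\to\mathbb R$ are strongly convex and have locally Lipschitz Hessians.
- **(A2)** $F$ is tame.
- **(A3)** The sequence $\{x^k\}$ is bounded.
- **(A4)** For some $a\in[0,1]$, both $1-\beta_k$ and $1/(q_k+1)$ are $O(k^{-a})$.

**Remark 1.** The original ADCA has a constant window and $\hat\beta_k=\beta_k$. Its coefficients satisfy $1-\beta_k=O(1/k)$, so with $q_k=\lfloor k/2\rfloor$ they satisfy (A4) with $a=1$. The test and (2) keep $F(x^k)\le F(x^0)$. Hence (A3) holds whenever this sublevel set is bounded.

### 2.1 An Euler Inequality for Tame Functions

The next theorem replaces convexity in our analysis. It resembles Euler's identity for homogeneous functions.

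**Theorem 1.** *Let $F$ be tame and $C^1$, and let $K$ be a closed ball on which $F$ takes the value $0$. Put $K_\varepsilon=\{x\in K:F(x)\le\varepsilon\}$. There are a constant $c_n$, depending only on $n$, and a function $\ell(\varepsilon)=o(1/\log(1/\varepsilon))$ with the following property. For every small $\varepsilon>0$ there is a map $V:K_\varepsilon\to\mathbb R^n$ such that, for all $x,x'\in K_\varepsilon$,*

$$\langle\nabla F(x),V(x)\rangle\ge F(x)-\tfrac18(|F(x)|+\varepsilon),\tag{3}$$

$$\|V(x)-V(x')\|\le c_n(\|x-x'\|+\varepsilon),\qquad\|V(x)\|\le\ell(\varepsilon).\tag{4}$$

*Moreover:*

(i) *If $F$ is subanalytic, then $\ell(\varepsilon)=O(\varepsilon^{1-\vartheta})$ for some $\vartheta\in(1/2,1)$.*

(ii) *If $F\ge0$ and $\|x-x^*\|\le CF(x)^{1-\theta}$ on $K$, with $\theta\in(0,1)$, then $\ell(\varepsilon)=O(\varepsilon^{1-\theta})$.*

At a point where $F(x)=\varepsilon$, the theorem gives $\|\nabla F(x)\|\ge3\varepsilon/(4\ell(\varepsilon))$. This is the Kurdyka–Łojasiewicz inequality. The new information is the first bound in (4), which says that the directions can be chosen coherently. The proof applies the curve argument of [Kurdyka, 1998] to finitely many points at once, and then uses the following result.

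**Finiteness principle** [Fefferman and Shvartsman, 2018]. *There is a constant $\gamma_n$, depending only on $n$, with this property. Assign a nonempty compact convex set $\mathcal K(x)\subset\mathbb R^n$ to each point $x$ of a metric space. If the restriction of $\mathcal K$ to every set of at most $2^{n+1}$ points has a $\lambda$-Lipschitz selection, then $\mathcal K$ has a $\gamma_n\lambda$-Lipschitz selection.*

We also need an elementary lemma.

**Lemma 1.** *Let $\varphi$ be bounded and definable on $(0,\varepsilon_0)$. As $\varepsilon\downarrow0$,*

$$|\varepsilon\varphi'|\le|\varphi|+o(|\varphi|+\varepsilon).$$

*If in addition $\varphi(\varepsilon)\le\varepsilon$, then $\varepsilon\varphi'\ge\varphi-o(|\varphi|+\varepsilon)$.*

*Proof.* A bounded definable function $w$ satisfies $\varepsilon w'\to0$. Indeed, this limit exists in $[-\infty,\infty]$, and a nonzero limit would make $w$ unbounded. There are now three cases.

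- If $w=\varphi/\varepsilon$ is bounded, then $\varepsilon\varphi'=\varphi+\varepsilon^2w'=\varphi+o(\varepsilon)$.
- If $\varphi$ has a nonzero limit, then $\varepsilon\varphi'=o(|\varphi|)$.
- Otherwise $|\varphi|\to0$ and $|\varphi|/\varepsilon\to\infty$. Near $0$, the first function increases with $\varepsilon$ and the second decreases. Thus $0\le\varepsilon\varphi'/\varphi\le1$.

This proves the first claim. If $\varphi\le\varepsilon$, then $\varphi<0$ near $0$ in the last two cases, which proves the second. □

*Proof of Theorem 1.* Put $m=2^{n+1}$. Call vectors $V_1,\dots,V_m$ *admissible* for $X=(x_1,\dots,x_m)\in K_\varepsilon^m$ if each $V_i$ satisfies (3) at $x_i$ and

$$\|V_i-V_j\|\le2(\|x_i-x_j\|+\varepsilon)\quad\text{for all }i,j.$$

With the convention $\inf\emptyset=\infty$, define

$$\nu(\varepsilon,X)=\min\Big\{1,\inf_{\text{admissible}}\max_i\|V_i\|\Big\},\qquad\ell(\varepsilon)=\sup_{X\in K_\varepsilon^m}\nu(\varepsilon,X).$$

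Both functions are definable. Choose a definable curve $X(\varepsilon)\in K_\varepsilon^m$ with $\nu(\varepsilon,X(\varepsilon))\ge\ell(\varepsilon)/2$.

For small $\varepsilon$, the vectors $V_i=\varepsilon x_i'(\varepsilon)$ are admissible for $X(\varepsilon)$. To obtain (3), apply Lemma 1 to $\varphi(\varepsilon)=F(x_i(\varepsilon))$, noting that $\langle\nabla F(x_i),V_i\rangle=\varepsilon\varphi'$. To obtain the bound on $V_i-V_j$, apply it to the coordinates of $x_i(\varepsilon)-x_j(\varepsilon)$. Consequently

$$\ell(\varepsilon)\le2\varepsilon\max_i\|x_i'(\varepsilon)\|.\tag{5}$$

The coordinates of the curves are bounded and monotone near $0$. Hence $\ell(\varepsilon)\to0$ and $\ell(\varepsilon)/\varepsilon$ is integrable at $0$. Since $\ell$ is definable, it is nondecreasing near $0$, so

$$\ell(\varepsilon)\log(1/\varepsilon)\le2\int_\varepsilon^{\sqrt\varepsilon}\frac{\ell(t)}t\,dt\longrightarrow0.$$

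Statement (i) follows from (5) and the Puiseux expansions of the curves. Statement (ii) follows from (5) and Lemma 1 applied to the coordinates of $x_i(\varepsilon)-x^*$.

Now fix $\varepsilon$ with $\ell(\varepsilon)<1$. Admissibility is a closed condition, so *every* $X\in K_\varepsilon^m$ has admissible vectors of norm at most $\ell(\varepsilon)$. Give $K_\varepsilon$ the metric that equals $\|x-x'\|+\varepsilon$ for $x\ne x'$. Let $\mathcal K(x)$ be the set of vectors of norm at most $\ell(\varepsilon)$ that satisfy (3) at $x$. These sets are nonempty, compact and convex. The finiteness principle applies with $\lambda=2$ and gives $V$, with $c_n=2\gamma_n$. □

### 2.2 Convergence Analysis for Tame Objectives

**Theorem 2.** *Under (A1)–(A4), every limit point of $\{x^k\}$ is critical, $F(x^k)$ converges to some $F^*$, and*

$$F(x^k)\le F^*+o(k^{-1-a}).$$

*In particular, the error is at most $o(k^{-2})$ when $a=1$.*

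The proof uses five lemmas. Write

$$\delta_k=\|d^k\|,\qquad w^k=v^k-x^k=b_kd^k,$$

where $b_k=0$ at a rejection and $b_k=\hat\beta_k$ otherwise. Step 1 gives

$$1-b_k\ge1-\beta_k,\qquad1-b_k\ge\min\{1,M_k\delta_k\},\qquad\|z^k-x^k\|\le\frac1{4M_k}.\tag{6}$$

Let $K$ be a closed ball containing all $x^k$ and $z^k$. We state the first lemma under weaker assumptions, for use in Section 3.

**Lemma 2.** *Suppose that $G$ is finite and strongly convex, $H$ is convex and $C^1$, (A3) holds, and $F$ has finitely many critical values on $K$. Then $F(x^k)$ converges, $\delta_k\to0$, and every limit point is critical.*

*Proof.* By (6), $w^k\to0$. Uniform continuity and (2) give

$$F(x^{k+1})\le F(x^k)-\tfrac{\mu_G}2\|T(x^k)-x^k\|^2+o(1).\tag{7}$$

Suppose that $F(x^k)$ does not converge. Strictly between its lower and upper limits, choose an interval $[r,r']$ with $r<r'$ that contains no critical value. On $K\cap F^{-1}[r,r']$, the quantity $\|T(x)-x\|$ is bounded away from zero.

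For large $k$, (7) shows that the objective decreases whenever it lies in $[r,r']$, and that it never increases by as much as $r'-r$. Once it is at most $r'$, it therefore stays so. This is a contradiction.

Hence $F(x^k)$ converges, and (7) gives $T(x^k)-x^k\to0$. The other claims follow. □

We now assume (A1)–(A4) and normalize $F^*=0$. Let $\mu I\preceq\nabla^2H\preceq\Lambda I$ on $K$, with $\mu>0$, and put $\|u\|_k^2=\langle\nabla^2H(x^k)u,u\rangle$. The optimality condition in Step 4 reads

$$\nabla G(x^{k+1})=\nabla H(v^k),\qquad\text{so}\qquad\nabla F(x^{k+1})=\nabla H(v^k)-\nabla H(x^{k+1}).\tag{8}$$

For a constant $A>0$ fixed below, define the energy

$$E_k=F(x^k)+\tfrac14\|d^k\|_k^2-A\delta_k^3+\tfrac14\|w^{k-1}\|_{k-1}^2+A\|w^{k-1}\|^3.$$

In what follows, constants depend only on $G,H,K$, the parameter sequences, and a number $\sigma$ introduced later. The phrase "for large $k$" is used only to ensure that $k$ is large, and that the current and later steps and energies are small, in terms of these data.

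The next proof uses the trapezoidal rule in place of convexity, a device also used in [Marumo and Takeda, 2023]. The cap absorbs the cubic error. It is a form of velocity-dependent damping, as studied in [Attouch *et al.*, 2023].

**Lemma 3.** *For a suitable $A$ and large $k$, the following hold.*

(i) $E_{k+1}\le E_k-\frac\mu8(1-b_k)\delta_k^2$.

(ii) $\frac\mu8(\delta_k^2+\|w^{k-1}\|^2)\le E_k-F(x^k)\le\Lambda(\delta_k^2+\delta_{k-1}^2)$.

(iii) *If $v^k=x^k$, then $E_{k+1}\le F(x^k)$.*

*Proof.* Put $r=\delta_{k+1}+\delta_k+\|w^{k-1}\|$, and let $\langle\cdot,\cdot\rangle_k$ be the inner product of $\|\cdot\|_k$. The points $x^{k-1},v^{k-1},v^k,x^{k+1}$ lie within distance $r$ of $x^k$. The trapezoidal rule and (8) give

$$\begin{aligned}F(x^{k+1})-F(x^k)&=\tfrac12\langle\nabla F(x^k)+\nabla F(x^{k+1}),d^{k+1}\rangle+O(r^3)\\&=\tfrac12\langle w^{k-1}-(1-b_k)d^k-d^{k+1},d^{k+1}\rangle_k+O(r^3).\end{aligned}$$

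By (8) and the monotonicity of $\nabla G$,

$$0\le\langle\nabla H(v^k)-\nabla H(v^{k-1}),d^{k+1}\rangle=\langle(1+b_k)d^k-w^{k-1},d^{k+1}\rangle_k+O(r^3).$$

Multiply this by $(1-b_k)/(2+2b_k)$ and add it to the previous identity. We obtain

$$\begin{aligned}F(x^{k+1})-F(x^k)&\le\frac{b_k}{1+b_k}\langle w^{k-1},d^{k+1}\rangle_k-\tfrac12\|d^{k+1}\|_k^2+O(r^3)\\&\le\tfrac14\|w^{k-1}\|_k^2-\tfrac14\|d^{k+1}\|_k^2+O(r^3).\end{aligned}$$

Replacing the index of a norm by $k\pm1$ costs $O(r^3)$. Thus, for $A$ large enough,

$$F(x^{k+1})+\tfrac14\|d^{k+1}\|_{k+1}^2\le F(x^k)+\tfrac14\|w^{k-1}\|_{k-1}^2+A(\delta_{k+1}^3+\delta_k^3+\|w^{k-1}\|^3).$$

In terms of the energy, this implies

$$E_{k+1}-E_k\le-\tfrac14(1-b_k^2)\|d^k\|_k^2+3A\delta_k^3.$$

Once $M_k\ge24A/\mu$ and $\delta_k\le\mu/(24A)$, (6) gives $3A\delta_k\le\frac\mu8(1-b_k)$. This proves (i). Statement (ii) holds because $\delta_k$ and $\|w^{k-1}\|$ are small.

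If $v^k=x^k$, the definition of $T$ gives $G(x^{k+1})\le G(x^k)+\langle\nabla H(x^k),d^{k+1}\rangle$. Taylor's formula for $H$ then yields

$$F(x^{k+1})\le F(x^k)-\tfrac12\|d^{k+1}\|_{k+1}^2+O(\delta_{k+1}^3).$$

Since $w^k=0$, (iii) follows for $A$ large enough. □

By Lemmas 2 and 3, $E_k$ eventually decreases to $0$. Hence, for large $k$,

$$\sum_{j\ge k}(1-b_j)\delta_j^2\le8E_k/\mu.\tag{9}$$

Put $S_k=\sum_{j=k}^{2k}\delta_j^2$. By (6) and (9), the indices with $M_j\delta_j\ge1$ contribute $O(E_k)$ to $S_k$. The remaining indices satisfy $\sum\delta_j^3=O(E_k/M_k)$. Hölder's inequality gives

$$S_k\le C\big(E_k+k^{1/3}(E_k/M_k)^{2/3}\big).\tag{10}$$

The window enters only through the next lemma. It bounds the momentum lost to damping and rejections.

**Lemma 4.** *For large $k$,*

$$D_k:=\sum_{j=k}^{2k}(1-b_j)\delta_j\le C\big(\sqrt{k^{1-a}E_k}+M_kS_k\big).$$

*Proof.* By (A4), (9) and the Cauchy–Schwarz inequality, the accepted steps with $b_j=\beta_j$ contribute $O(\sqrt{k^{1-a}E_k})$. The other accepted steps have $1-b_j\le M_j\delta_j$ and contribute $O(M_kS_k)$.

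It remains to treat rejections. By (8), $\|\nabla F(x^j)\|\le\Lambda(\|w^{j-1}\|+\delta_j)$. Young's inequality and Lemma 3(ii) therefore give

$$F(z^j)\le F(x^j)+\|\nabla F(x^j)\|\delta_j+C\delta_j^2\le E_j+C'\delta_j^2.$$

Split $[k,2k]$ into $O(k^{1-a})$ intervals, each containing at most $1+\min_{k\le j\le2k}q_j$ integers. Let $j_0<\dots<j_m$ be the rejections in one interval. For $i\ge1$, the index $j_0$ belongs to the window of $j_i$. By Lemma 3(i) and (iii),

$$F(x^{j_0})<F(z^{j_i})\le E_{j_i}+C'\delta_{j_i}^2\le F(x^{j_0})-\frac\mu8\sum_{l=1}^{i-1}\delta_{j_l}^2+C'\delta_{j_i}^2.$$

Thus $Q_i:=\sum_{l=1}^i\delta_{j_l}^2$ satisfies $Q_i\le C\delta_{j_i}^2$. A rejection has $\delta_{j_i}>0$, so

$$\delta_{j_i}\le\sqrt C\,\frac{Q_i-Q_{i-1}}{\sqrt{Q_i}}\le2\sqrt C\big(\sqrt{Q_i}-\sqrt{Q_{i-1}}\big).$$

Summing, and adding $\delta_{j_0}$, gives $\sum_{i=0}^m\delta_{j_i}\le C(\sum_{i=0}^m\delta_{j_i}^2)^{1/2}$. Finally, apply the Cauchy–Schwarz inequality over the intervals and use (9). □

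Fix $\sigma\in(0,1/10]$ and put $N_k=\lceil\sigma k\rceil$. Call $k$ *slow* if $E_{k+N_k}>E_k/2$.

The usual convex analysis pairs the velocity with $x-x^*$ [Su *et al.*, 2016]. We pair it with the field of Theorem 1.

**Lemma 5.** *For every large slow $k$, with $\varepsilon=E_k$ and $\ell=\ell(\varepsilon)$,*

$$\sigma k\varepsilon\le\big(48(c_n+5)\Lambda+CM_k\ell\big)S_k+C\ell^2k^{-a}.\tag{11}$$

*Proof.* Write $N=N_k$. For $k\le j\le k+N$ we have $F(x^j)\le E_j\le\varepsilon$ and $E_j>\varepsilon/2$. Let $V$ be given by Theorem 1, and put $V_j=V(x^j)$.

As a function of $F(x)$, the right side of (3) is increasing and $2$-Lipschitz, and it exceeds $\varepsilon/4$ at $\varepsilon/2$. By Lemma 3(ii),

$$\langle\nabla F(x^j),V_j\rangle\ge\varepsilon/4-2\Lambda(\delta_j^2+\delta_{j-1}^2).\tag{12}$$

Put $p^j=\nabla H(x^j)-\nabla H(x^{j-1})$, so that $\|p^j\|\le\Lambda\delta_j$. From (8),

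$$\nabla F(x^{j+1})=b_jp^j-p^{j+1}+O(\delta_j^2).$$

Taking the inner product with $V_{j+1}$ and using (4), we get

$$\begin{aligned}\langle\nabla F(x^{j+1}),V_{j+1}\rangle\le{}&\langle p^j,V_j\rangle-\langle p^{j+1},V_{j+1}\rangle+c_n\Lambda\delta_j(\delta_{j+1}+\varepsilon)\\&+\Lambda\ell(1-b_j)\delta_j+C\ell\delta_j^2.\end{aligned}\tag{13}$$

Choose $k'\in[k,k+N/3]$ and $k''\in[k+2N/3,k+N]$ such that $\delta_{k'}^2$ and $\delta_{k''}^2$ are at most $3S_k/N$. Sum (13) over $k'\le j<k''$. The two boundary terms total at most

$$2\Lambda\ell\sqrt{3S_k/N}\le\Lambda S_k+3\Lambda\ell^2/N.$$

For large $k$ we have $c_n\Lambda\delta_j\le1/8$. Since $k''-k'\ge N/3$, (12) yields

$$N\varepsilon/24\le(c_n+5)\Lambda S_k+C\ell S_k+\Lambda\ell D_k+3\Lambda\ell^2/N.$$

Insert Lemma 4, and use

$$C\ell\sqrt{k^{1-a}\varepsilon}\le N\varepsilon/48+C'\ell^2k^{-a}.$$

Since $1/N=O(k^{-a})$, this proves (11). □

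**Lemma 6.** *Let $\psi$ be positive and nonincreasing, with $\psi(k+N_k)\ge\frac34\psi(k)$ for large $k$. If $E_k=O(\psi(k))$ along the slow indices, the same holds along all indices. This also holds with $o$ in place of $O$.*

*Proof.* Start from a large $k_0$. Put $k_{i+1}=k_i+N_{k_i}$ and $r_i=E_{k_i}/\psi(k_i)$. If $k_i$ is not slow, then $r_{i+1}\le\frac23r_i$. If it is slow, then $r_{i+1}\le\frac43r_i$, which is $O(1)$ or $o(1)$, respectively. Hence $r_i$ is bounded or tends to zero, respectively. Monotonicity of $E_k$ handles the intermediate indices. □

*Proof of Theorem 2.* Lemma 2 gives the first two claims. Take $\sigma=1/10$ and a large slow $k$. Inserting (10) into (11) gives

$$k\varepsilon\le C(1+M_k\ell)\big(\varepsilon+k^{1/3}(\varepsilon/M_k)^{2/3}\big)+C\ell^2k^{-a}.$$

The term $C(1+M_k\ell)\varepsilon$ is $o(k\varepsilon)$ and can be absorbed on the left. Therefore

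$$\varepsilon\le C\max\Big\{\frac{(1+M_k\ell)^3}{k^2M_k^2},\ \frac{\ell^2}{k^{1+a}}\Big\}.\tag{14}$$

In particular $\varepsilon=O(1/k)$. Theorem 1 then gives $\ell=o(1/\log k)$, and hence $M_k\ell^3\to0$. So (14) gives $E_k=o(k^{-1-a})$ along the slow indices. Apply Lemma 6 and recall that $F(x^k)\le E_k$. □

### 2.3 Sharper Rates and Convergence of the Iterates

**Theorem 3.** *Assume (A1)–(A4), and let $F$ be subanalytic. There is $\vartheta\in(1/2,1)$, depending only on $F$ and $K$, such that the following hold with*

$$s=\frac{1+a}{2\vartheta-1}.$$

(i) $F(x^k)\le F^*+O(k^{-s}+k^{-2}\log^{-4}k)$.

(ii) *If $s>2$, and in particular if $a=1$, then $\sum_k\|x^{k+1}-x^k\|<\infty$. Thus $\{x^k\}$ converges to a critical point.*

(iii) *Suppose that $\liminf k(1-\beta_k)>\alpha_0:=c_n's\Lambda/\mu$, where $c_n'$ depends only on $n$. Then $F(x^k)\le F^*+O(k^{-s})$. If also $s>2$ and the limit is a local minimizer, then $\hat\beta_k=\beta_k$ for all large $k$.*

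(iv) *If a limit point is a strict local minimizer with Łojasiewicz exponent $\theta\in(1/2,1)$, then (i)–(iii) hold with $\vartheta=\theta$.*

*Proof.* Take $\vartheta$ from Theorem 1(i). There are finitely many critical values on $K$, so one choice serves for all possible $F^*$. Set $\sigma=1/(10s)$. Since $s>1$, the functions $k^{-s}$ and $k^{-s}+(kM_k)^{-2}$ satisfy the hypothesis of Lemma 6.

(i) Inequality (14) holds for this $\sigma$ too. Along slow indices we have $\varepsilon=O(1/k)$ and $\ell=O(\varepsilon^{1-\vartheta})$, so $M_k\ell\to0$. Thus either

$$\varepsilon\le C(kM_k)^{-2}\qquad\text{or}\qquad\varepsilon\le C\varepsilon^{2-2\vartheta}k^{-1-a}.$$

The second alternative means $\varepsilon=O(k^{-s})$. Lemma 6 gives $E_k=O(k^{-s}+(kM_k)^{-2})$.

(ii) Here $E_k=O((kM_k)^{-2})$, so (10) gives $S_k=O(1/(kM_k^2))$. Hence

$$\sum_{j=k}^{2k}\delta_j\le\sqrt{(k+1)S_k}=O(1/M_k).$$

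This bound is summable along $k=2^i$.

(iii) By (6) and (9), $S_k\le16kE_k/(\mu\alpha_0)$ for large $k$. Choose $c_n'=16000(c_n+5)$. Along slow indices $M_k\ell\to0$, so the first term on the right of (11) is at most $\sigma k\varepsilon/2$. Thus $\varepsilon\le C\ell^2k^{-1-a}$, and Lemma 6 gives $E_k=O(k^{-s})$.

If $s>2$ and the limit is a local minimizer, then $F(x^k)\ge0$ eventually. Lemma 3(ii) gives $\delta_k=O(k^{-s/2})$. Therefore $M_k\delta_k=o(1/k)$, and the cap is eventually inactive.

(iv) Let $x^*$ be such a limit point. The limit set is connected because $\delta_k\to0$, and $F$ is constant on it. Hence $x^k\to x^*$.

By the Łojasiewicz inequality, the gradient trajectory from a point $x$ near $x^*$ has length $O(F(x)^{1-\theta})$. It ends at a nearby point with value $0$, which must be $x^*$. Thus

$$\|x-x^*\|\le CF(x)^{1-\theta}\quad\text{near }x^*.\tag{15}$$

Repeat the argument on a small ball around $x^*$, using Theorem 1(ii). □

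Near a strict local minimizer, both safeguards can be removed.

**Theorem 4.** *Assume (A1) and (A2). Let $x^*$ be a strict local minimizer with Łojasiewicz exponent $\theta\in(1/2,1)$. For every sufficiently large $\alpha$, there are a neighborhood $U$ of $x^*$ and a constant $C$ such that the iteration*

$$x^{k+1}=T\Big(x^k+\frac k{k+\alpha}(x^k-x^{k-1})\Big),\qquad x^{-1}=x^0\in U,\tag{16}$$

*converges to $x^*$ and satisfies*

$$0\le F(x^k)-F(x^*)\le Ck^{-2/(2\theta-1)}\qquad(k\ge1).$$

*Proof.* Normalize $F(x^*)=0$, and let $K$ be a ball around $x^*$ on which $F\ge0$ and (15) holds. Run Algorithm 1 with $\beta_k=k/(k+\alpha)$, keeping the cap but accepting every $z^k$. There are no rejections, so Lemma 4 applies with $a=1$. Put $s=2/(2\theta-1)$ and take $\alpha>\alpha_0$.

Fix $k_0$ large in terms of $G,H,K,\alpha$. The map $T$ is continuous and fixes $x^*$. By choosing $U$ small, we can therefore make the first $k_0+1$ iterates as close to $x^*$, and $E_{k_0}$ as small, as we wish.

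By Lemma 3(ii) and (15), a small $E_k$ forces both $x^k-x^*$ and $d^k$ to be small. Then $z^k$ and $x^{k+1}$ are close to $x^*$, and Lemma 3(i) gives $E_{k+1}\le E_k$. By induction, the iterates stay in $K$, and $E_k$ is nonnegative and nonincreasing for $k\ge k_0$.

This replaces Lemma 2 in the preceding proofs. The proof of Theorem 3(iii), with Theorem 1(ii), now gives

$$F(x^k)+\tfrac\mu8\delta_k^2\le E_k\le Ck^{-s}\qquad(k\ge k_0),$$

with $C$ independent of $x^0\in U$. Since $s>2$, the cap is inactive beyond some $k_1$ that is also independent of $x^0$. After shrinking $U$, it is inactive up to $k_1$ as well. The sequence is then exactly (16), and (15) gives its convergence. □

**Remark 2.** No coefficients $b_k\in[0,1]$, even adaptive ones, improve the exponent in Theorem 4 in general. Take $H(x)=x^2/2$ and $F(x)=x^m/m$ on $\mathbb R$, with $m\ge4$ even. Then $\theta=1-1/m$ and $|T(v)-v|\le|v|^{m-1}$.

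Given $k$, start at the point $x^0=r>0$ defined by $k^2(2r)^{m-1}=r/2$. Induction gives, for $j\le k$,

$$\delta_j\le j(2r)^{m-1},\qquad|x^j-r|\le r/2,\qquad|v^j|\le2r.$$

Hence $F(x^k)\ge ck^{-2m/(m-2)}=ck^{-2/(2\theta-1)}$. On the same example, DCA satisfies $x^k=x^{k+1}+(x^{k+1})^{m-1}$. From any nonzero start, its error has exact order $k^{-1/(2\theta-1)}$.

## 3 The Sum of Two Nonconvex Functions

We turn to the structured problem of [Phan *et al.*, 2018],

$$\min_x\{F(x):=f(x)+g(x)-h(x)\},\tag{17}$$

where $\nabla f$ is $L$-Lipschitz and $g,h$ are convex. For $\rho>L$, we use their decomposition

$$G=\tfrac\rho2\|\cdot\|^2+g,\qquad H=\tfrac\rho2\|\cdot\|^2-f+h.$$

When $g=h=0$, we have $T(x)=x-\nabla f(x)/\rho$, and (16) is Nesterov's gradient method. Theorem 4 therefore gives the following.

**Corollary 1.** *Let $f$ be real analytic with $L$-Lipschitz gradient. Let $x^*$ be a strict local minimizer with Łojasiewicz exponent $\theta\in(1/2,1)$. Run Nesterov's gradient method with step $1/\rho<1/L$ and momentum $k/(k+\alpha)$. If $\alpha$ is large enough and $x^0$ is close enough to $x^*$, then $f(x^k)-f(x^*)=O(k^{-2/(2\theta-1)})$.*

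Every critical point of an analytic function has such an exponent, so this bound is always $o(k^{-2})$.

A weighted $\ell_1$ term can be included under strict complementarity.

**Corollary 2.** *Let $g(x)=\sum_i\lambda_i|x_i|$ with $\lambda_i\ge0$. Let $f$ and $h$ have locally Lipschitz Hessians, and let $f-h$ be tame. Assume (A3) and (A4). Suppose that every limit point $\bar x$ satisfies*

$$|\partial_i(f-h)(\bar x)|<\lambda_i\quad\text{whenever }\bar x_i=0\text{ and }\lambda_i>0.\tag{18}$$

*Then the conclusions of Theorem 2 hold for Algorithm 1. If $f-h$ is subanalytic, so do those of Theorem 3(i)–(iii).*

*Proof.* A critical point of $F$ is critical for the smooth restriction of $F$ to the set of points with the same signs. Hence $F$ has finitely many critical values on $K$, and Lemma 2 applies.

The vector $\zeta^k=\nabla H(v^{k-1})-\rho x^k$ belongs to $\partial g(x^k)$, and $\zeta^k+\nabla(f-h)(x^k)\to0$. Let $\lambda_i>0$. If $0\ne x_i^k\to0$ along a subsequence, then $|\zeta_i^k|=\lambda_i$ along it, and some limit point violates (18). Thus the nonzero values of $x_i^k$ are bounded away from zero. Since $\delta_k\to0$, the sign of $x_i^k$ is eventually constant, and $z_i^k$ has the same sign.

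From some index on, $x^k$ and $z^k$ therefore lie in a fixed coordinate subspace. Near these points, $g$ agrees on that subspace with a fixed linear function. Replacing $g$ by this function gives a program on the subspace that satisfies (A1) and (A2) and has the same late steps. The earlier proofs use only late iterates, so they apply. □

In the sparse binary logistic regression model of [Phan *et al.*, 2018], $f$ is the logistic loss and the penalty is $\lambda\sum_i(1-e^{-\tau|w_i|})$. This is (17) with

$$g(w)=\lambda\tau\|w\|_1,\qquad h(w)=\lambda\sum_i\big(\tau|w_i|-1+e^{-\tau|w_i|}\big).$$

The function $f-h$ is subanalytic, and the second derivatives $\lambda\tau^2e^{-\tau|w_i|}$ of $h$ are Lipschitz. Take the FISTA coefficients and $q_k=\lfloor k/2\rfloor$. If the iterates are bounded and (18) holds, they converge to a critical point and

$$F(x^k)\le F^*+O(k^{-2}\log^{-4}k).$$

No condition on the Hessian at the limit is needed.

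## 4 Conclusion

On smooth tame DC programs with bounded iterates, ADCA with a linearly growing window and a cap attains Nesterov's rate. Near a strict local minimizer with exponent $\theta>1/2$, plain extrapolation with $\alpha$ large doubles the exponent of the DCA rate. Both results follow from Theorem 1, which supplies the vector field that convexity normally provides.

The results have limits. The constants are not explicit, and $\alpha_0$ depends on the dimension. The global bounds are one-sided and refer to the limiting critical value, which need not be a minimum. We identify $\vartheta$ with $\theta$ only at strict local minimizers. We prove no acceleration for a fixed window, for the FISTA coefficients without the cap, or for general nonsmooth components.
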